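# THE LEAST NUMBER OF CORRECTED ERRORS IN THE POTENTIAL FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Aizerman, Braverman, and Rozonoer bounds the number of errors in teaching by $m$, the squared ratio of the radius of the classes to their distance from the separation plane. For separation functions expandable in $N\ge2$ given functions, an algorithm is constructed which, given $m$, commits at most
$$\tfrac{N-1}{2}\log_2(e+4.287\,m/N)+\tfrac12\log_2N+3.5$$
errors on any teaching sequence. Its decision rule is nonlinear, and its analysis rests on a new inequality for the Wills functional of a convex set.

It is shown that the algorithm is very nearly optimal. For all sufficiently large $N$ and $m/N$, the least number of errors that a deterministic automaton can guarantee lies between $\frac{N-1}{2}\log_2(4.26\,m/N)$ and $\frac{N-1}{2}\log_2(4.29\,m/N)$. For fixed $N$ and all sufficiently large $m$, the algorithm exceeds this least number by less than $2.45+0.003N$. For randomized automata the upper and lower bounds are both halved.

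## 1. Statement of the Problem

**1. Teaching with correction of errors.** Two disjoint classes $A$ and $B$ lie in a space $X$. An automaton is shown points $x^1,x^2,\dots$ of $A\cup B$ in an arbitrary order. It guesses the class of each point and is then told the true sign $y_r$, which is $+1$ for $A$ and $-1$ for $B$. The main theorem of [1] gives a bound on the number of wrong guesses that does not depend on the sequence. We ask how small such a bound can be made.

**2. Basic assumptions.** As in [1], the classes are assumed to have a separation function with a finite expansion:
$$\Psi(x)=\sum_{i=1}^Nc_i\varphi_i(x),\qquad \Psi\ge\varepsilon\ \text{ on }A,\qquad \Psi\le-\varepsilon\ \text{ on }B,$$
where $\varepsilon>0$ and $N\ge2$. The potential function is $K(x,x')=\sum_{i=1}^N\lambda_i^2\varphi_i(x)\varphi_i(x')$ with $\lambda_i\neq0$. If the potential has further terms we discard them, which can only decrease $K(x,x)$. Let $m\ge1$ satisfy
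$$\frac1{\varepsilon^2}\sup_{x\in A\cup B}K(x,x)\sum_{i=1}^N\frac{c_i^2}{\lambda_i^2}\le m.\tag{1}$$
Theorem 1 of [1], proved by Novikoff's method [2], states that the number $k$ of corrected errors satisfies
$$k\le m.\tag{2}$$
We suppose that the automaton knows the $N$ functions $\lambda_i\varphi_i$ and the number $m$. Knowledge of $m$ is removed in section 5, at a small cost.

**3. Linearization space.** To a point $x$ we assign the unit vector $z\in\mathbb R^N$ in the direction of $(\lambda_1\varphi_1(x),\dots,\lambda_N\varphi_N(x))$. Let $\gamma$ be the unit vector in the direction of $(c_i/\lambda_i)$. Then (1) gives
$$y_r(\gamma,z^r)\ge m^{-1/2}\qquad(r=1,2,\dots).\tag{3}$$
A sequence of unit vectors with signs will be called *admissible* if (3) holds for some unit vector $\gamma$. Every admissible sequence arises from a problem of the above kind: take the unit sphere for $X$, the coordinates for the $\varphi_i$, and $\lambda_i=1$.

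Denote by $L(N,m)$ the least number of errors that a deterministic automaton can guarantee on all admissible sequences. Denote by $L_{\rm rand}(N,m)$ the corresponding infimum for the expected number of errors of a randomized automaton, the sequence being fixed in advance.

**4. Earlier estimates.** For $m\le N$, orthonormal examples show that $L=\lfloor m\rfloor$. The question therefore concerns $m>N$.

Littlestone [3] characterized optimal error bounds as depths of binary trees, and a counterpart for randomized automata is given in [4]. These characterizations do not evaluate the depth. The halving principle [3], applied to the volume of the set of consistent normal vectors, gives $L\le N\log_2(1+\sqrt m)$. Estimates of the same order $N\log m$ are obtained with cutting planes [5], centers of gravity [6], and coverings [7]. The second-order perceptron [8] has a bound in terms of the spectrum of the examples.

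A finer estimate follows if the regret bound of Kakade and Ng [9] for Bayesian logistic regression is applied to the erroneous steps alone. In the other direction, an opponent can bisect the coordinates one after another. For large $m/N$ these two arguments give
$$\frac{N-1}2\log_2\frac mN-O(N)\ \le\ L\ \le\ \frac N2\log_2\frac mN+O\Big(N\log\log\frac mN\Big).$$
We accordingly regard the leading term as known. However, the upper bounds just listed differ from the lower one by an unbounded multiple of $N$. We know of no earlier result that determines $L$ even to within $O(N)$, uniformly in $N$ and $m$. This accuracy matters especially when $m$ is proportional to $N$, since $L$ itself is then of order $N$.

**5. Results.** We prove that, as $N\to\infty$ and $m/N\to\infty$ in any manner,
$$L(N,m)=\frac{N-1}2\log_2\frac{\pi e\,m}{2N}+\vartheta N,\qquad -o(1)\le\vartheta\le0.003+o(1).\tag{4}$$
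For fixed $N$, let $\omega_N$ be the volume of the unit ball, let $\sigma_N=N\omega_N$ be the area of the unit sphere, and put
$$\Lambda=\log_2\Big[\sigma_N\big(\sqrt m/2\big)^{N-1}\Big].$$
Thus $2^\Lambda$ is the area of the sphere measured in cubes whose edge is twice the margin. We prove that, for all sufficiently large $m$,
$$\Lambda-1.005<L(N,m)\le\Lambda+1.443+0.003N.\tag{5}$$
Both (4) and (5) also hold for $2L_{\rm rand}$. We do not close the remaining gap of $0.003N$.

The upper bound is explicit for all $N$ and $m$. For $N=1000$ and $m=10^4$, for example, estimate (2) allows $10\,000$ errors, halving of the volume allows $6658$, and theorem 1 below allows $2761$.

Our main tool is the functional introduced by Wills [10] for counting lattice points, in the integral form found by Hadwiger [11]. Intrinsic volumes and volumes of parallel bodies have been used to measure progress in contextual search [12, 13], and Mourtada [14] has connected the Wills functional with Gaussian prediction under logarithmic loss. The new elements here are an inequality for the removal of a slab (lemma 1) and a balanced dissection of a convex body into cubes (lemma 2).

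## 2. Algorithm

For a nonempty compact convex set $C\subset\mathbb R^N$, form the upper envelope of the Gaussian potentials centered at its points, and integrate it:
$$f_C(u)=\max_{w\in C}e^{-\pi|u-w|^2}=e^{-\pi\operatorname{dist}(u,C)^2},\qquad W(C)=\int_{\mathbb R^N}f_C(u)\,du.$$
Put $W(\emptyset)=0$. This is the Wills functional. It is monotone under inclusion, and direct integration shows that it equals $1+l$ on a segment of length $l$.

Fix the numbers
$$h=1.002,\qquad R=\frac{h\sqrt m}2,\qquad \rho=R\Big(1+\frac1N\Big).$$
For a unit vector $z$, let
$$C^{\pm}=\{w\in C:\ \pm(w,z)\ge h/2\}$$
be the two parts of $C$ left after a slab of width $h$ has been removed.

The automaton keeps a convex set $C$. Initially this is the ball $C_0$ of radius $\rho$ about the origin. When $z$ is shown, the automaton answers $+1$ if $W(C^+)\ge W(C^-)$ and $-1$ otherwise. After a correct answer $C$ is left unchanged. After an error it is replaced by $C^y$, where $y$ is the true sign. Only the points that caused errors need to be stored.

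In the *randomized form* of the algorithm, put
$$l_\pm=\log_2\frac{W(C)}{W(C^\pm)}.$$
The automaton answers $+1$ with probability $l_-/(l_++l_-)$. If one of the two parts is empty, it answers with the sign of the other. In this form $C$ is replaced by $C^y$ after every step.

## 3. Number of Errors and Convergence of the Algorithm

We first bound the number of errors on an arbitrary sequence, and then deduce convergence for a random one.

**Theorem 1.** *Let $N\ge2$ and $m\ge1$. On every admissible sequence the algorithm commits at most*
$$k^*=\log_2\frac{W(C_0)}{1+R/N}$$
*errors, and its randomized form commits at most $k^*/2$ errors in expectation. Moreover,*
$$k^*\le\bar k:=\frac{N-1}2\log_2\Big(e+4.287\,\frac mN\Big)+\frac12\log_2N+3.5.\tag{6}$$
*For fixed $N$ and all sufficiently large $m$,*
$$k^*\le\Lambda+1.443+0.003N.\tag{7}$$

The geometric reason for the theorem is easiest to see on a rectangular box. For edges $a_1,\dots,a_N$ we have $W=\prod(1+a_i)$. If a slab of width 1 perpendicular to an edge is removed, leaving two nonempty parts, their functionals add up exactly to that of the box. The following lemma shows that, after the slab is widened by 0.2%, a sufficient part of this property survives for every convex set, direction, and dimension.

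**Lemma 1.** *For every compact convex $C$ and every unit vector $z$,*
$$W(C^+)\,W(C^-)\le\tfrac14W(C)^2,\tag{8}$$
$$W(C^+)+W(C^-)\le1.043\,W(C).\tag{9}$$

**Proof of lemma 1.** Both assertions are obvious if one of the parts is empty, so suppose that neither is. Introduce the coordinate $t=(u,z)+h/2$. Then $C^-$ lies in $t\le0$ and $C^+$ lies in $t\ge h$.

We may assume that $C$ has points with $t<0$ and points with $t>h$. Indeed, passing to a closed neighborhood of $C$ only enlarges $C^\pm$, and the functional of the neighborhood tends to $W(C)$ as its radius tends to zero.

*Reduction to one variable.* Let $g(t)$ and $g_\pm(t)$ be the integrals of $f_C$ and $f_{C^\pm}$ over the hyperplane with coordinate $t$. Clearly $g_\pm\le g$. The function $f_C$ is logarithmically concave. By Prékopa's theorem [15], integration over some of the variables preserves this property. Hence the positive function $g$ is logarithmically concave, and in particular continuous.

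For $s\ge h$ the function $e^{-\pi(t-s)^2+\pi(t-h)^2}$ is nondecreasing in $t$. Take the maximum over the points of $C^+$, integrate over the remaining coordinates, and argue symmetrically for $C^-$. We find that
$$g_+(t)e^{\pi(t-h)^2}\ \text{is nondecreasing},\qquad g_-(t)e^{\pi t^2}\ \text{is nonincreasing}.\tag{10}$$

For $0\le s\le h$ put
$$P(s)=\inf_{\tau\in\mathbb R}\ g(s+\tau)e^{\pi\tau^2}.$$
If $C$ has a point with coordinate $s'$, then $g(t)\ge e^{-\pi(t-s')^2}$. Taking $s'<0$ and $s'>h$ shows that the expression under the infimum tends to infinity as $\tau\to\pm\infty$. The infimum is therefore attained and positive. As an infimum of logarithmically concave functions of $s$, the function $P$ is logarithmically concave.

Write $a=P(0)$ and $b=P(h)$. Reversing $z$ if necessary, assume $a\ge b$, and set
$$\theta=\ln\frac ab,\qquad\delta=\frac\theta{2\pi h}.$$
Then $P(s)\ge ae^{-2\pi\delta s}$ on $[0,h]$, and so
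$$g(t)\ge G(t):=\max_{0\le s\le h}ae^{-2\pi\delta s-\pi(t-s)^2}.$$
The values $s=0$ and $s=h$ give the functions
$$G_-(t)=ae^{-\pi t^2},\qquad G_+(t)=be^{-\pi(t-h)^2}.$$
The unique maximizing $s$ is the point of $[0,h]$ nearest to $t-\delta$. Thus $G=G_-$ precisely for $t\le\delta$, and $G=G_+$ precisely for $t\ge h+\delta$.

Since the infima defining $a$ and $b$ are attained, there are points $t_\pm$ with $g(t_\pm)=G_\pm(t_\pm)$. From $G_\pm\le G\le g$ it follows that $t_-\le\delta$ and $t_+\ge h+\delta$. Now (10) and $g_\pm\le g$ give
$$g_-\le G_-\ \text{ on }[t_-,\infty),\qquad g_+\le G_+\ \text{ on }(-\infty,t_+].\tag{11}$$

Put $p=W(C^+)/W(C)$ and $q=W(C^-)/W(C)$.

*Estimate of $p$.* For every $t$ we have $G_+(t+h)=e^{-\theta}G_-(t)\le e^{-\theta}g(t)$. By (11), this gives $g_+(t+h)\le e^{-\theta}g(t)$ when $t+h\le t_+$. At $t+h=t_+$ it also gives $g(t+h)\le e^{-\theta}g(t)$. The last inequality persists for larger $t$, because $g(t+h)/g(t)$ is nonincreasing. Hence $g_+(t+h)\le e^{-\theta}g(t)$ everywhere, and integration yields
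$$p\le e^{-\theta}.\tag{12}$$

*Estimate of $p+q$.* At every point,
$$g_-+g_+\le g+G_-+G_+-G.\tag{13}$$
On $[t_-,t_+]$ this follows from (11) and $G\le g$. For $t<t_-$ it follows from $g_-\le g$, $g_+\le G_+$, and $G=G_-$. The case $t>t_+$ is symmetric.

Put $I=\int_0^\delta e^{-\pi t^2}dt$ and $\kappa=e^{-\pi\delta^2}+2\pi\delta I$. Integrating $G$ over its three ranges gives
$$\int G=a\Big(\frac12+I\Big)+e^{-\pi\delta^2}\,\frac{h(a-b)}\theta+b\Big(\frac12-I\Big)=\frac{a+b}2+\frac{a-b}\theta\,h\kappa.$$
Here and below, values at $\theta=0$ are understood as limits. Since $\int G_-=a$ and $\int G_+=b$, inequality (13) yields
$$W(C^+)+W(C^-)-W(C)\le\frac{a-b}\theta\Big[\frac\theta2\coth\frac\theta2-h\kappa\Big].\tag{14}$$

We have $d\kappa/d\delta=2\pi I\ge2\pi(\delta-\pi\delta^3/3)$. Therefore $\kappa\ge1+\pi\delta^2-\pi^2\delta^4/6$, and
$$h\kappa\ge h+\frac{\theta^2}{4\pi h}-\frac{\theta^4}{96\pi^2}.$$
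Next use the expansion
$$\frac\theta2\coth\frac\theta2=1+2\sum_{j\ge1}\frac{v_j}{1+v_j},\qquad v_j=\frac{\theta^2}{4\pi^2j^2},$$
together with $v/(1+v)\le v-v^2+v^3$. For $\theta^2\le10$ we obtain
$$\frac\theta2\coth\frac\theta2\le1+\frac{\theta^2}{12}-\frac{\theta^4}{720}+\frac{\theta^6}{30240}\le1+\frac{\theta^2}{12}-\frac{\theta^4}{945}.$$
Now $96\pi^2>945$ and $\frac1{12}-\frac1{4\pi h}<0.004$. The bracket in (14) is thus at most
$$d:=0.004\,\theta^2-0.002.$$
Also $(a-b)/\theta\le a\le W(C)$. Consequently
$$p+q\le1+\max(d,0)\qquad\text{if }\theta^2\le10.\tag{15}$$

*Conclusion.* If $\theta^2>10$, then $p<0.043$ by (12). Since $q\le1$, both (8) and (9) hold.

Let $\theta^2\le10$. Then (15) gives (9), and it also gives (8) if $d\le0$. If $d>0$, then $\theta>1/\sqrt2>\ln2$, so $p\le e^{-\theta}<\frac12$. The function $p+1/(4p)$ decreases on $(0,\frac12]$, whence
$$p+\frac1{4p}-1\ge\cosh(\theta-\ln2)-1\ge\tfrac12(\theta-\ln2)^2.$$
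By the Cauchy inequality,
$$\theta^2\le\Big(2\ln^22+\frac1{125}\Big)\Big(\frac12+125(\theta-\ln2)^2\Big).$$
The first factor is less than 1, so multiplication by $0.004$ shows that $d\le\frac12(\theta-\ln2)^2$. Therefore $q\le1+d-p\le1/(4p)$, which is (8). The lemma is proved.

**Proof of theorem 1.** By (3), every point $s\gamma$ with $R\le s\le\rho$ satisfies $y_r(s\gamma,z^r)\ge h/2$ for all $r$. These points form a segment of length $R/N$ that is never removed. At all times, then,
$$W(C)\ge1+R/N.\tag{16}$$

When the algorithm errs, $W(C^y)\le W(C^{-y})$, and (8) gives $W(C^y)\le W(C)/2$. Together with (16), this bounds the number of errors by $k^*$.

For the randomized form, (8) says that $l_++l_-\ge2$. The probability of an error at a given step is therefore at most $l_y/2$. The sum of the numbers $l_y$ telescopes, and by (16) it is at most $k^*$.

It remains to estimate $k^*$. Since $|u|\le\operatorname{dist}(u,C_0)+\rho$, for every $\alpha>0$ we have
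$$\operatorname{dist}(u,C_0)^2\ge\frac{|u|^2}{1+\alpha}-\frac{\rho^2}\alpha,\qquad\text{so}\qquad W(C_0)\le(1+\alpha)^{N/2}e^{\pi\rho^2/\alpha}.$$
Take $\alpha=2\pi\rho^2/N$ and put $Q=e(1+2\pi R^2/N)$. Then
$$W(C_0)\le\Big(1+\frac1N\Big)^NQ^{N/2}\le eQ^{N/2},\qquad\Big(1+\frac RN\Big)^2\ge\frac Q{2\pi eN}.$$
Hence $2^{k^*}\le e\sqrt{2\pi eN}\,Q^{(N-1)/2}$. This gives (6), because $e\sqrt{2\pi e}<2^{3.5}$ and $\pi eh^2/2<4.287$.

For fixed $N$ and $m\to\infty$ we have $W(C_0)=(1+o(1))\,\omega_N\rho^N$. Thus
$$2^{k^*}=(1+o(1))\Big(1+\frac1N\Big)^Nh^{N-1}\,2^\Lambda.$$
Since $\log_2e<1.443$ and $\log_2h<0.003$, estimate (7) follows. Theorem 1 is proved.

**Remark 1.** Inequality (9) cannot hold with the factor 1 for slabs of width 1. Cutting between consecutive lattice planes would then show that $C$ contains at most $W(C)$ integer points. This was the conjecture of Wills, which Hadwiger [16] disproved. The product form (8) is what allows a full bit to be gained from each error.

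The convergence theorem of [1] carries over with the new bound.

**Theorem 2.** *Under the assumptions of section 1, let the points shown be independent and identically distributed. Let $p_r$ be the probability of error on a new point for the rule held by the deterministic algorithm after $r$ steps. Then $\sum_{r\ge0}\mathbf Ep_r\le k^*$. With probability one the rule eventually ceases to change and has $p_r=0$. If, as in [1], every rule arising in the algorithm that fails to separate $A$ and $B$ has a positive probability of error, then with probability one the classes are separated after finitely many steps.*

**Proof of theorem 2.** The sum is the expected total number of errors, so it is at most $k^*$. Hence $p_r\to0$ with probability one. The rule changes at most $k^*$ times, so $p_r$ is eventually constant and therefore eventually zero. The last assertion follows at once, Q.E.D.

## 4. Exactness of the Estimate

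We now bound the number of errors from below. No restriction is placed on the automaton's memory, computing time, or decision rule.

**Theorem 3.** (a) *For every $0<\beta<\pi e/2$ there is an $n_0$ such that, if $N\ge n_0$ and $m/N\ge n_0$, both $L(N,m)$ and $2L_{\rm rand}(N,m)$ are at least*
$$\frac{N-1}2\log_2\frac{\beta m}N.$$

(b) *For every $N\ge2$ and $\zeta>0$, both quantities are at least $\lfloor\Lambda-\zeta\rfloor$ for all sufficiently large $m$.*

Theorems 1 and 3 give (4), and with $\zeta=0.005$ they give (5). Since $\pi e/2=4.2698\ldots$, they also give the bounds stated in the abstract. In particular, for each $N\le500$ and all sufficiently large $m$, the guarantee of the algorithm exceeds the best possible one by at most three errors.

The proof uses the following notion. Cut a convex set by a hyperplane, cut each of the two parts by a hyperplane of its own, and continue for $k$ rounds. We call the result a *dissection of depth $k$*. It has $2^k$ closed cells. We need dissections in which *every* cell contains a cube of nearly the average volume. An ordinary grid is not enough, since the numbers of cubes on the two sides of every cut must be equal.

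**Lemma 2.** *Let $D\subset\mathbb R^n$ be a convex body and let $0<\eta<1$. For every sufficiently large $k$, the body $D$ has a dissection of depth $k$ in which each cell contains a cube of volume $(1-\eta)2^{-k}\operatorname{vol}D$.*

**Proof of lemma 2.** For an integer $i$, say that a body *has rank $i$* if, for all sufficiently large $j$, it has a dissection of depth $i+jn$ with a cube of edge $2^{-j}$ in every cell. Three facts are immediate.

- A body containing a body of rank $i$ has rank $i$.
- A body has rank $i$ if it has a dissection of depth $l$ whose cells all have rank $i-l$.
- A rectangular box of volume $2^i$ whose edges are integer powers of two has rank $i$.

Call a body $D$ *regular* if it has rank $i$ whenever $\operatorname{vol}D>2^i$. The first two facts give the following test.

(∗) *Suppose that for every $\xi>0$ the body $D$ has a dissection, of some depth $l$, in which each cell contains a regular body of volume at least $(1-\xi)^2\,2^{-l}\operatorname{vol}D$. Then $D$ is regular.*

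We show that all convex bodies are regular. Only small $\xi$ need be considered.

*Boxes.* A box whose first $n-1$ edges are powers of two is regular, because its last edge can be shortened to the required power of two. We proceed by induction on the number of the first $n-1$ edges that are not powers of two.

Let $a$ be such an edge and let $b$ be the last edge. We describe cuts of the rectangle $a\times b$, to be extended along the other edges. Choose $\alpha\in(0,\pi/2]$ so that $(1-\xi)a/\sin\alpha$ is a power of two. Cut the rectangle into $2^l$ strips of size $2^{-l}a\times b$. For large $l$ each strip contains a parallelogram with base $(1-\xi)b$, angle $\alpha$, and slanted side $a'=2^{-l}a/\sin\alpha$.

Cut this parallelogram, parallel to its slanted side, into $2^{l'}$ equal parts. As soon as $2^{-l'}b\le\xi a'$, each part contains a rectangle with sides
$$(1-\xi)a'\qquad\text{and}\qquad2^{-l'}(1-\xi)b\sin\alpha.$$
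The first side is a power of two, and the area is $(1-\xi)^2\,2^{-l-l'}ab$. The corresponding boxes are regular by induction, and (∗) applies.

*General bodies.* We prove by induction on $d$ that $D'\times\Pi$ is regular whenever $D'\subset\mathbb R^d$ is a convex body and $\Pi\subset\mathbb R^{n-d}$ is a box. The case $d=1$ has just been treated.

For $d\ge2$ let $D'_t\subset\mathbb R^{d-1}$ be the section of $D'$ at height $t$. Discard two end pieces containing together at most the fraction $\xi$ of the volume, so that $t$ ranges over a compact interval in the interior of the projection of $D'$. On this interval the sections have volumes bounded away from zero. They are also uniformly continuous in $t$ with respect to the volume of the symmetric difference.

Cut what remains into $2^l$ layers of equal volume. Their thicknesses tend to zero uniformly as $l\to\infty$. By convexity, the layer between $t$ and $t'$ contains the cylinder
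$$(D'_t\cap D'_{t'})\times[t,t'].$$
For large $l$ this cylinder occupies at least the fraction $1-\xi$ of the layer. Its product with $\Pi$ is regular by induction, and (∗) applies. The case $d=n$ shows that every convex body is regular.

*Conclusion.* For each $i=0,\dots,n-1$, dilate $D$ to the volume $2^i/(1-\eta)$. The dilated body has rank $i$. Returning to the original scale gives the assertion for all large $k\equiv i\pmod n$. The lemma is proved.

**Proof of theorem 3.** We use the tree argument of [3, 4]. Suppose that unit vectors are placed at the nodes of a complete binary tree of depth $k$ so that every path, taken with the signs of its branches, is admissible. An opponent who contradicts each answer forces $k$ errors from a deterministic automaton. A uniformly random path causes $k/2$ expected errors for a randomized automaton, so some fixed path causes at least as many. It therefore suffices to construct such trees.

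(a) For $0<\eta<1$ and $d\ge1$ put
$$\beta_d=\frac{1-\eta}{1+\eta}\cdot\frac d4\Big(\frac{\omega_d}4\Big)^{2/d}.$$
By Stirling's formula, $d\,\omega_d^{2/d}\to2\pi e$. We can therefore fix $\eta$ and $n$ with $\beta_n>\beta$.

Divide the first $N-1$ coordinates into blocks of dimension $n$ and fewer than $n$ blocks of dimension 1. In a block of dimension $d$ take the ball of radius
$$\rho_d=\sqrt{(1-\eta)d/N}$$
about the origin. Put $\mu=\sqrt{(1+\eta)/m}$ and
$$k_d=\Big\lfloor\log_2\Big(\frac{\omega_d}2\Big(\frac{\rho_d}{2\mu}\Big)^d\Big)\Big\rfloor\ \ge\ \frac d2\log_2\frac{\beta_dm}N.$$
Apply lemma 2, with $\frac12$ in place of its $\eta$, to the unit balls of dimensions 1 and $n$, and rescale. If $m/N$ is large enough, each block ball has a dissection of depth $k_d$ with a cube of edge at least $2\mu$ in every cell.

Carry out these dissections one block after another. The total depth is at least
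$$\frac{N-1}2\log_2\frac{\beta_nm}N-\frac n2\Big|\log_2\frac{\beta_n}{\beta_1}\Big|,$$
which exceeds the required value when $N$ is large.

Each cut has the form $(v,\nu)=s$, where $\nu$ is a unit vector in one block. The cut meets the block ball, so $|s|\le\rho_n$. At the corresponding node place the unit vector
$$z=\frac{(\nu;\,-s/\sqrt\eta)}{\sqrt{1+s^2/\eta}}\in\mathbb R^N.$$

Fix a path, and assemble the centers of its cubes into a vector $v\in\mathbb R^{N-1}$. Then $|v|^2\le1-\eta$, and $y\big((v,\nu)-s\big)\ge\mu$ at every node of the path. The vector $\gamma=(v;\sqrt\eta)$ has length at most 1. If $N\ge n/\eta^2$, then $s^2/\eta\le\eta$, and so
$$y(\gamma,z)\ge\frac\mu{\sqrt{1+\eta}}=m^{-1/2}.$$
Normalizing $\gamma$ preserves this inequality. Hence every path is admissible.

(b) Put $n=N-1$ and fix a small $\eta>0$. First cut the unit sphere along an equator. Central projection identifies each open hemisphere with $\mathbb R^n$, and hyperplanes of $\mathbb R^n$ correspond to planes through the origin. In each hemisphere take a coordinate cube of spherical area at least $(1-\eta)\sigma_N/2$.

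Dissect this cube to depth $l$ into boxes of equal spherical area, always cutting perpendicular to a longest edge. The density of spherical area is bounded above and below on the cube. Each cut therefore multiplies the edge being cut by at most a fixed factor less than 1, and the diameters of the boxes tend to zero as $l\to\infty$. Fix $l$ so large that on each box the spherical line element satisfies
$$(1-\eta)\,ds_0\le ds\le ds_0$$
for some constant Euclidean line element $ds_0$, which may depend on the box.

In the metric $ds_0$ each box is a convex body of volume at least $(1-\eta)2^{-l-1}\sigma_N$. Apply lemma 2 to these finitely many bodies. For all large $k$ we obtain a dissection of the sphere of total depth $k$, by planes through the origin, in which every cell contains a cube of $ds_0$-volume at least $(1-\eta)^22^{-k}\sigma_N$. Every cell therefore contains a spherical cap of angular radius
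$$\alpha_k=\frac{1-\eta}2\big[(1-\eta)^22^{-k}\sigma_N\big]^{1/n}.$$

Place the unit normals of the cutting planes at the nodes. The center $\gamma$ of a cap satisfies $y(\gamma,z)\ge\sin\alpha_k$ along the corresponding path. For $k=\lfloor\Lambda-\zeta\rfloor$ we have
$$\alpha_k\ge(1-\eta)^{1+2/n}\,2^{\zeta/n}\,m^{-1/2}.$$
Choose $\eta$ so that the coefficient of $m^{-1/2}$ exceeds 1. Then $\sin\alpha_k\ge m^{-1/2}$ for all large $m$, and every path is admissible, Q.E.D.

**Remark 2.** The term $0.003N$ comes solely from the width $h=1.002$ in lemma 1. Whether it can be removed is a packing question: can balls separated by a complete tree of hyperplanes be packed more densely than in the cubic lattice? We do not know the answer in general dimension. A related question for totally separable packings in the plane was treated in [17].

## 5. Realization of the Algorithm. Two Variants

**Computation of the rule.** Exact values of $W$ are not needed. Suppose that the two compared values are computed to within a factor $1+\xi$, where $\log_2(1+\xi)=1/(\bar k+1)$. At an error we then have $W(C^y)\le(1+\xi)^2W(C^{-y})$, and (8) gives $W(C^y)\le(1+\xi)W(C)/2$. The number of errors is consequently at most
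$$k^*\,\frac{\bar k+1}{\bar k}\le k^*+1.$$

Each set $C^\pm$ is a ball intersected with at most $\bar k+2$ halfspaces. Assume a subroutine for the convex program that finds the nearest point of such a set or reports that it is empty. For a nonempty set, the function $f_{C^\pm}$ is logarithmically concave, has a known maximum point, and is at least $e^{-\pi}$ on the unit ball about that point. Outside $C_0$ it is at most $e^{-\pi(|u|-\rho)^2}$.

The algorithm of Lovász and Vempala [18] integrates such a function to within a factor $1+\xi$, with failure probability $\delta$, using a number of evaluations polynomial in $N$, $1/\xi$, $\log(2+\rho)$, and $\log(1/\delta)$. Allow the failure probability $\delta/(r(r+1))$ at step $r$. That step then takes a number of subroutine calls polynomial in $N$, $\log(2m)$, and $\log(r/\delta)$. With probability at least $1-\delta$, the total number of errors is at most $k^*+1$.

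**Variant 1: the number $m$ is unknown.** Let $H$ be the intersection of the halfspaces $\{y(w,z)\ge h/2\}$ over the errors made so far. Let $B_j$ be the ball of radius $2^{j/N-1}$ about the origin. In the decision rule, replace $W$ by
$$\Phi(H)=\sum_{j\ge1}\frac1{j(j+1)}\,\frac{W(H\cap B_j)}{W(B_j)}.$$
Initially $\Phi=1$. Inequality (9) can be summed over $j$, so each error multiplies $\Phi$ by at most $1.043/2$.

Take $j=\lceil N\log_2(2\rho)\rceil$, so that $B_j\supset C_0$. A change of variables shows that $W(sC)\le s^NW(C)$ for $s\ge1$. Hence $W(B_j)\le2W(C_0)$. The segment used in (16) now gives $\Phi\ge2^{-k^*}/(2j(j+1))$ at all times. The number of errors is therefore at most
$$1.07\big[k^*+\log_2\big(2j(j+1)\big)\big]=1.07\,k^*+O(\log N+\log\log(4m)).$$

**Variant 2: the rule must be a plane.** The rule constructed in [1] is the sign of a linear combination of the $\varphi_i$. This form can be kept at the cost of a constant factor. Take $R=\sqrt m$ and $\rho=R(1+1/N)$. Answer with the sign of $(\bar u,z)$, where $\bar u$ is the center of gravity of $f_C$. After an error, replace $C$ by
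$$C'=\{w\in C:\ y(w,z)\ge1\}.$$

Every closed halfspace containing the center of gravity of a logarithmically concave density carries at least the fraction $1/e$ of its mass [19]. At an error, therefore, the integral of $f_C$ over $\{y(u,z)>0\}$ is at most $(1-1/e)W(C)$.

As in (10), the marginal of $f_{C'}$ in the coordinate $t=y(u,z)$ equals $e^{-\pi(t-1)^2}$ times a nondecreasing function. The fraction of $W(C')$ lying in $t\le0$ is thus at most
$$\int_1^\infty e^{-\pi t^2}dt\le\frac{e^{-\pi}}{2\pi}<0.007.$$
Since $f_{C'}\le f_C$, it follows that $W(C')\le0.637\,W(C)$. The remainder of the proof of theorem 1 is unchanged. The number of errors is at most $1.54$ times the right side of (6), with $m$ replaced by $4m$.

We do not claim that the factors $1.07$ and $1.54$ are the best possible.

## LITERATURE CITED

1. M. A. Aizerman, E. M. Braverman, and L. I. Rozonoer, Theoretical foundations of the potential function method in pattern recognition learning, Avtomatika i Telemekhanika, 25, No. 6 (1964).
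2. A. B. J. Novikoff, On convergence proofs for perceptrons, Symposium on the Mathematical Theory of Automata (1962).
3. N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning, 2 (1988).
4. Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran, Optimal prediction using expert advice and randomized Littlestone dimension, Proc. COLT (2023).
5. W. Maass and G. Turán, How fast can a threshold gate learn?, in Computational Learning Theory and Natural Learning Systems, Vol. 1, MIT Press (1994).
6. R. Gilad-Bachrach, A. Navot, and N. Tishby, Bayes and Tukey meet at the center point, Proc. COLT (2004).
7. O. Montasser, A. Shetty, and N. Zhivotovskiy, Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks, arXiv:2504.10598 (2025).
8. N. Cesa-Bianchi, A. Conconi, and C. Gentile, A second-order perceptron algorithm, SIAM J. Comput., 34 (2005).
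9. S. M. Kakade and A. Y. Ng, Online bounds for Bayesian algorithms, Proc. NIPS (2004).
10. J. M. Wills, Zur Gitterpunktanzahl konvexer Mengen, Elem. Math., 28 (1973).
11. H. Hadwiger, Das Wills'sche Funktional, Monatsh. Math., 79 (1975).
12. R. Paes Leme and J. Schneider, Contextual search via intrinsic volumes, Proc. FOCS (2018).
13. A. Liu, R. Paes Leme, and J. Schneider, Optimal contextual pricing and extensions, Proc. SODA (2021).
14. J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, arXiv:2303.07279 (2023).
15. A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged), 34 (1973).
16. H. Hadwiger, Gitterpunktanzahl im Simplex und Wills'sche Vermutung, Math. Ann., 239 (1979).
17. G. Fejes Tóth and L. Fejes Tóth, On totally separable domains, Acta Math. Acad. Sci. Hungar., 24 (1973).
18. L. Lovász and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, Proc. FOCS (2006).
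19. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures and Algorithms, 30 (2007).
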